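# ETH-Tight Bounds for Computing the Maximal Parsing Performance of UWNTS Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque and Infante-Lopez bound the parsing performance of Unambiguous Weakly Non-Terminally Separated (UWNTS) grammars, and of their strongly compatible subclass UWNTS-SC, by solving NP-hard problems on a gold treebank. We determine how far exhaustive search for these problems can be improved. For $\sigma\ge2$ tags and sentences of length at most $n$, where $n\ge3$, we optimize recall, their measure $W$, and $F_1$ exactly. Up to a polynomial factor, this takes time $2^{O(\sigma^{n-1}/n)}$ for UWNTS and $2^{O(\sigma^{\lfloor (n-1)/2\rfloor}/n)}$ for UWNTS-SC. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor, for each fixed $\sigma$ and for each fixed $n$. We also prove, unconditionally, that integer programs for UWNTS-SC with $\sigma^{O(n)}$ weight-independent constraints need $\Theta(\sigma^{\lfloor (n-1)/2\rfloor}/n)$ binary variables.

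## 1 Introduction

Before designing a learner for a class of grammars, it is useful to know how well the best grammar in the class can parse. Luque and Infante-Lopez [12,13] studied this question for variants of the unambiguous NTS grammars, whose learnability was established by Clark [4]. They described the parses available to UWNTS and UWNTS-SC grammars as sets of mutually compatible substrings. They then optimized recall and a linear measure $W$ by integer programming, and derived an upper bound for $F_1$.

The cost of this method is only partly understood. Exhaustive search is exponential in the number of distinct substrings, which can be of order $\sigma^{n-1}$ with $\sigma$ tags and sentences of length at most $n$. For UWNTS-SC, enumerating the auxiliary variables of the program in [13, Sect. 4.2] lowers the exponent to $O(\sigma^{n-2})$. The only hardness result we know of is the NP-hardness proved in [13], which uses an unbounded alphabet.

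In this paper we find the optimal exponents, assuming ETH.

**Table 1.** Exponents of the worst-case running time. The new upper bounds are unconditional. The matching lower bounds assume ETH, and hold in particular when either parameter is fixed and the other grows.

| Class | Search based on [13] | This paper, for $W$, recall and $F_1$ |
|---|---|---|
| UWNTS | $O(\sigma^{n-1})$ | $\Theta(\sigma^{n-1}/n)$ |
| UWNTS-SC | $O(\sigma^{n-2})$ | $\Theta(\sigma^{\lfloor (n-1)/2\rfloor}/n)$ |

Strong compatibility therefore takes roughly the square root of the exponent, although it gave the larger integer programs in the experiments of [13]. For this class we also determine, without any complexity assumption, the order of the number of binary variables that a compact weight-independent program needs.

The main construction is the lower bound for UWNTS. Given a graph of maximum degree three with on the order of $\sigma^{n-1}/n$ vertices, it encodes all but a small fraction of the graph in sentences of length at most $n$. Each edge becomes a path of $\Theta(n)$ overlapping constituents. These paths occupy a constant fraction of all the available strings, and they must not meet.

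We use several known ideas. The UWNTS algorithm uses minimizers [15] to extend the small separators of de Bruijn graphs (see [11]) to strings of mixed lengths. The UWNTS-SC algorithm uses bisections of free monoids [16]. These underlie the description of non-overlapping codes in [6,17], and [17] also uses them to reduce the search for a largest unweighted code. The main construction combines Beneš routing [2] with synchronizing markers [7]. Beneš networks have been used for other ETH lower bounds in [5].

## 2 Notation and Definitions

The alphabet $\Sigma$ has $\sigma\ge2$ letters, and $n\ge3$. We write

$$h=\left\lfloor \frac{n-1}{2}\right\rfloor,\qquad T=\frac{\sigma^{n-1}}{n},\qquad T_{SC}=\frac{\sigma^h}{n}.$$

A *$(\sigma,n)$-treebank* is a set $S$ of sentences of length at most $n$ over $\Sigma$, each with a gold unlabeled bracketing. Its total length is $N$. Single letters are never bracketed, so the candidate constituents form the set $V$ of proper substrings of sentences that have length at least two.

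Prefixes and suffixes are non-empty. A string $s$ *overlaps* $s'$ if a proper suffix of $s$ is a proper prefix of $s'$. The two strings are *incompatible in $S$* if they occur overlapped in this way inside some sentence. We allow $s=s'$. A set is *compatible in $S$* if it has no incompatible pair, and *strongly compatible* if it has no overlapping pair.

### 2.1 UWNTS and UWNTS-SC Grammars

An unambiguous context-free grammar is *UWNTS* if its start symbol occurs on no right-hand side, and $X\Rightarrow^*\alpha\beta\gamma$ together with $Y\Rightarrow^*\beta$ implies $X\Rightarrow^*\alpha Y\gamma$ whenever $Y$ is not the start symbol. It is *UWNTS-SC* if, in addition, no two of its proper constituents overlap.

Such a grammar brackets either all proper occurrences of a string or none. Its parse of $S$ is thus given by a set $C\subseteq V$. We need only the following characterization.

**Fact 1** ([13, Theorems 1 and 2]). *The sets $C$ given by UWNTS grammars accepting $S$ are exactly the subsets of $V$ compatible in $S$. Those given by UWNTS-SC grammars are exactly the strongly compatible subsets of $V$.*

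We call these sets *feasible* for the respective class. Subsets of feasible sets are feasible.

### 2.2 The Hardness Assumption

ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. A graph is *subcubic* if its degrees are at most three, and $\alpha(G)$ denotes its independence number. Computing $\alpha$ on subcubic graphs is NP-hard.

**Fact 2** ([8,9]). *Under ETH there is $\lambda>0$ such that $\alpha(G)$ cannot be computed in time $O(2^{\lambda m})$ on subcubic graphs with $m$ vertices.*

An asymptotic lower bound must specify how the two parameters grow.

**Definition 1.** A family of pairs $(\sigma,n)$ is *$T$-dense* if there is a constant $c$ such that, for every large $x$, a pair of the family with $x\le T\le cx$ can be found in time $x^{O(1)}$. We define *$T_{SC}$-dense* families in the same way.

Fixing any $\sigma\ge2$, or any $n\ge3$, gives a family that is dense in both senses. As the parameters grow, $\sigma^n$ is bounded by a fixed polynomial in $T_{SC}$, and hence in $T$.

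## 3 The Three Measures and Their Relationship to Linear Scores

Let $c(s)$ and $d(s)$ count the proper occurrences of $s$ that are, and are not, bracketed in the gold treebank. The hits and misses of $C$ are

$$H=H_0+\sum_{s\in C}c(s),\qquad M=\sum_{s\in C}d(s).$$

Here $H_0$ is the number of full-sentence brackets if these are scored, and zero otherwise. Our results hold under either convention. With $K=H_0+\sum_{s\in V}c(s)$ gold brackets, assumed positive, the measures are

$$W=H-M,\qquad R=\frac HK,\qquad F_1=\frac{2H}{K+H+M}.$$

The *linear problem* asks for a feasible $C$ of largest weight $w(C)=\sum_{s\in C}w(s)$, given integer weights $w$.

**Lemma 1.** *Each of $W$, $R$ and $F_1$ can be maximized by solving $N^{O(1)}$ linear problems with weights of absolute value $N^{O(1)}$.*

*Proof.* Take $w=c-d$ for $W$ and $w=c$ for $R$. The condition $F_1\ge\theta$ is equivalent to $(2-\theta)H-\theta M\ge\theta K$, so one linear problem tests it. Every value of $F_1$ is a fraction with numerator and denominator at most $2N$, and we test them all. □

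For the lower bounds we use treebanks on which the three measures agree. Call $s$ a *gold string* if $c(s)>0$. A treebank is *uniform* if all gold strings have the same counts $c(s)=c_0$ and $d(s)=d_0$, with $c_0>d_0$.

**Lemma 2.** *On a uniform treebank, the maximum of any one of $W$, $R$ and $F_1$ determines the largest size of a feasible set of gold strings.*

*Proof.* Removing a non-gold string lowers no measure. A set of $i$ gold strings has scores

$$H_0+(c_0-d_0)i,\qquad \frac{H_0+c_0i}{K},\qquad \frac{2(H_0+c_0i)}{K+H_0+(c_0+d_0)i}.$$

All three increase strictly with $i$, the last because $c_0K>d_0H_0$. □

## 4 The Optimization of the Measures

By Lemma 1 it suffices to solve the linear problem. All implied constants in this section are absolute.

### 4.1 An Algorithm for UWNTS Grammars

We remove $O(T)$ strings so that the rest of the problem splits into small independent parts.

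**Lemma 3.** *In time $2^{O(T)}N^{O(1)}$ one can find a set $X\subseteq V$ of size $O(T)$ and a coloring of $V\setminus X$ such that every color class has size $O(T)$, and strings of different colors are compatible in $S$.*

*Proof.* If $n<16$, take $X=V$. Otherwise let $r=\lfloor n/4\rfloor$, call the strings of length $r$ *grams*, and fix a linear order on them.

Let $s$ have length $n-e$, with $1\le e\le r$. For $0\le i\le e$, take the least gram that starts in $s$ at one of the positions $r+1-i,\dots,2r-i$. If this gram is the same for all $i$, we call $s$ *stable* and use the gram as its color. Let $X$ consist of all other members of $V$, including those shorter than $n-r$.

Two incompatible strings occur in a common sentence, which we pad to length $n$. A stable string of length $n-e$ occurs there after $i\le e$ letters. Its color is therefore the least gram starting at positions $r+1,\dots,2r$ of the padded sentence. Hence incompatible stable strings have the same color.

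A string of a given color contains that gram at one of $r$ positions. A color class thus has at most $\sum_{e\ge1}r\sigma^{n-e-r}=O(T)$ members.

Now choose the order uniformly at random, and choose $s\in\Sigma^{n-e}$ uniformly. Two given positions carry equal grams with probability $\sigma^{-r}$, even if the grams overlap. So the grams at positions $r+1-e,\dots,2r$ are distinct except with probability at most $2r^2\sigma^{-r}=O(1/r)$. When they are distinct, the least one starts outside $r+1,\dots,2r-e$ with probability $2e/(r+e)$. If it starts inside, $s$ is stable. Hence

$$\mathbb E|X|\le 2\sigma^{n-r-1}+\sum_{e=1}^{r}\sigma^{n-e}\,O(e/r)=O(T).$$

There are $(\sigma^r)!\le2^{\sigma^{2r}}=2^{O(T)}$ orders, so we can try them all. □

**Theorem 1.** *On a $(\sigma,n)$-treebank, each of $W$, $R$ and $F_1$ can be maximized over UWNTS grammars in time $2^{O(T)}N^{O(1)}$.*

*Proof.* Enumerate the compatible subsets $C_0$ of $X$. For each of them, search every color class separately for its heaviest subset whose union with $C_0$ is compatible. By Lemma 3, choices in different classes do not interfere. □

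### 4.2 An Algorithm for UWNTS-SC Grammars

For this class, only strings of length at most $h$ require search.

**Definition 2.** A *bisection* is a pair of disjoint sets $\mathcal L,\mathcal R\subseteq\Sigma^+$ with $\mathcal L\cup\mathcal R=\Sigma\cup\mathcal L\mathcal R$. The members of $\mathcal L\cup\mathcal R$ are its *words*.

Bisections are built by increasing length. The shorter words determine the words of length $i$, and each of these may then be sent to either side. The next lemma is essentially known [16,17]. We include a proof that covers mixed lengths.

**Lemma 4.**

1. *The words of a bisection form a strongly compatible set.*
2. *Each word of length at least two has exactly one factorization $uv$ with $u\in\mathcal L$ and $v\in\mathcal R$.*
3. *A bisection has at most $\sigma^i/i$ words of length $i$.*
4. *Every strongly compatible set consists of words of some bisection.*

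*Proof.* By induction on length, proper prefixes of words lie in $\mathcal L^+$ and proper suffixes lie in $\mathcal R^+$.

These two sets are disjoint. Otherwise take a shortest string $u_1\cdots u_a=v_1\cdots v_b$ with $u_i\in\mathcal L$ and $v_j\in\mathcal R$. We have $u_1\ne v_1$. If $v_1$ is the shorter of the two, it is itself a shorter counterexample. If $u_1$ is the shorter, then $u_2\cdots u_a$ is a shorter counterexample. This proves (1).

If $uv=u'v'$ were two factorizations with $|u|<|u'|$, then $u'$ would overlap $v$. This proves (2). By (1), the $i$ rotations of the words of length $i$ are all different, which gives (3).

For (4), let $C$ be strongly compatible. Send a word to $\mathcal L$ exactly when it is a proper prefix of a member of $C$. Split $s\in C$ into letters, and repeatedly merge a factor in $\mathcal L$ with an immediately following factor in $\mathcal R$. This ends with a factorization of the form $\mathcal R^*\mathcal L^*$.

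Suppose there are at least two factors. The first is a proper prefix of $s$, so it lies in $\mathcal L$, and then so does the last. The last factor is thus both a proper suffix of $s$ and a proper prefix of a member of $C$, a contradiction. □

The *frame* of a bisection is its restriction $(\mathcal L_0,\mathcal R_0)$ to lengths at most $h$. By Lemma 4(3), a frame is specified by at most

$$\sum_{i\le h}\sigma^i/i=O(T_{SC})$$

binary decisions.

Call a string $t$ *long* if $h<|t|<n$. Since $2(h+1)\ge n$, a long string is never a concatenation of two long strings. This is the reason that the remaining decisions are easy.

**Theorem 2.** *On a $(\sigma,n)$-treebank, each of $W$, $R$ and $F_1$ can be maximized over UWNTS-SC grammars in time $2^{O(T_{SC})}N^{O(1)}$.*

*Proof.* Strings of negative weight can be discarded, so assume $w\ge0$, and put $w=0$ outside $V$. By Lemma 4, we need a bisection whose words have the largest total weight.

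Fix a frame. Put $f(t)=0$ for $|t|\ge n$, and for long $t$ define

$$f(t)=w(t)+\max\Big\{\sum_{v\in\mathcal R_0}f(tv),\ \sum_{u\in\mathcal L_0}f(ut)\Big\}.\tag{1}$$

We claim that the best bisection with this frame has weight

$$w(\mathcal L_0\cup\mathcal R_0)+\sum_{t\in\mathcal L_0\mathcal R_0,\ |t|>h}f(t).\tag{2}$$

Take any bisection with this frame. Each long word has a unique factorization, with at most one long factor. Make that factor, when it exists, the parent of the word.

The result is a forest whose roots are the long members of $\mathcal L_0\mathcal R_0$. If $t\in\mathcal L$, its children are the long strings in $t\mathcal R_0$. If $t\in\mathcal R$, they are the long strings in $\mathcal L_0t$. By induction from the leaves, the subtree of $t$ has weight at most $f(t)$. Equality holds for the bisection that sends each long word to the side attaining the maximum in (1). This proves the claim.

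Evaluating (2) takes $\sigma^{O(n)}$ arithmetic operations, and there are $2^{O(T_{SC})}$ frames. □

For example, let $n=4$, $\mathcal L_0=\{a\}$ and $\mathcal R_0=\{b\}$. The only root is $ab$, and (2) equals $w(ab)+\max\{w(abb),w(aab)\}$.

## 5 Optimality of the Algorithms

### 5.1 The Lower Bound for UWNTS Grammars

The *conflict graph* of a treebank has the gold strings as vertices and the incompatible pairs as edges. As in [13], we realize a subdivision of a given graph. The difficulty is to do so with $\Omega(T)$ original vertices.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\delta<1$, suppose that $\sigma^{n-2}/n\ge1/(\gamma\delta)$, and let $G$ be a subcubic graph with $m\le\gamma\delta T$ vertices. In time $\sigma^{O(n)}$ one can find an integer $k$ and a set $D$ of at most $\delta m$ vertices such that the following holds.*

*For every non-empty induced subgraph $G'$ of $G-D$, one can construct in time $\sigma^{O(n)}$ a uniform $(\sigma,n)$-treebank, without repeated sentences, whose conflict graph is $G'$ with every edge subdivided by $2k+2$ new vertices.*

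*Proof.* We choose strings for the vertices, route the edges between them, and then add sentences that fix the counts.

**Step 1: digits and markers.** If $\sigma\ge256$, put $g=1$ and $Y=\Sigma$. Otherwise name two letters $0$ and $1$, and put

$$g=19,\qquad Y=\{1^90x0:x\in\{0,1\}^8\}.$$

In both cases $Y\subseteq\Sigma^g$ is strongly compatible and $|Y|\ge256$. In particular:

> **(Y)** Two occurrences of members of $Y$ in a string either coincide or are disjoint.

We call the members of $\Gamma=\Sigma^g$ *digits*, and put $Q=|\Gamma|$ and $k=\lfloor n/g\rfloor-1$. A string of $k+1$ digits has at most $n$ letters. An occurrence inside a string of digits is *aligned* if it begins at a digit boundary. A *window* is an aligned substring of $k$ digits.

Choose in $Y$ a digit $\#$ and seven disjoint sets $Y_0,\dots,Y_6$ that avoid $\#$, each of size $q=\lfloor |Y|/8\rfloor\ge32$. There is an absolute constant $\kappa\ge1$ with

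$$Q\le\kappa q,\qquad \sigma^{n-1}\le\kappa Q^k,\qquad \sigma^{n-2}\le\kappa Q^{k-1}.$$

Put $\varepsilon=\delta/(20\kappa^3g)$. If $\gamma$ is small enough, the hypothesis on $\sigma^{n-2}/n$ gives $k\ge2$ and $24/Q^{k-1}\le\varepsilon/k$.

Let $r$ be the least positive integer with $24/Q^r\le\varepsilon/k$, and put $p=k-r\ge1$. Let $\tau$ be the largest integer such that

$$2\tau\le q\qquad\text{and}\qquad \eta:=2\tau/Q^r\le\varepsilon/k.$$

Then $\tau\ge12$. By its maximality, either $\eta\ge\varepsilon/(2k)$ or $2\tau\ge q/2$. In the second case, $24/Q^{r-1}>\varepsilon/k$ gives $\eta\ge\varepsilon/(48\kappa k)$. In both cases,

$$2\tau Q^p=\eta Q^k\ge\frac{\varepsilon T}{48\kappa^2}.\tag{3}$$

Fix $A\subseteq Y_6$ of size $2\tau$. A *marker* is a string $a\#^{r-1}$ with $a\in A$. A uniformly random string has a marker at a given letter position with probability at most $\eta$. Distinct occurrences of markers are disjoint, by (Y) and because exactly the first digit of a marker differs from $\#$.

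**Step 2: strings for the vertices.** For each vertex $v$ we choose

$$x_v\in\Gamma^{k-1}Y_0,\qquad a_{v,i}\in Y_i\ \ (i=1,2,3),\qquad b_v\in Y_4.$$

The *short stems* of $v$ are the strings $x_va_{v,i}$, and its *long stems* are the strings $x_va_{v,i}b_v$. Together they have seven windows, which their last two digits distinguish. The *tail* of a stem consists of its last $p$ digits. We require that:

- (i) no stem contains a marker, aligned or not;
- (ii) stems of different vertices have no window in common;
- (iii) no string is the tail of more than $\tau$ stems.

Treat the vertices in turn, and make the choices for the next vertex uniformly at random. Any event concerning one stem is at most $\kappa^3$ times as likely as it is for a uniformly random string. Thus (i) fails with probability at most

$$3\kappa^3g(k+2)\eta\le6\kappa^3g\varepsilon<1/3,$$

and (ii) fails with probability at most $49\kappa^3m/Q^k$.

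For (iii), it suffices to avoid the tails already used more than $\tau-6\ge\tau/2$ times. There are at most $12m/\tau$ of these, so the failure probability is at most $72\kappa^3m/(\tau Q^p)$.

By (3) and $m\le\gamma\delta T$, the last two probabilities are below $1/3$ when the absolute constant $\gamma$ is small enough. A valid choice therefore exists, and we find it by exhaustive search.

**Step 3: routing the edges.** Assign to each edge $e$ a long stem of one endpoint and a short stem of the other. Edges at the same vertex use different indices $i$. Let $\varphi_e$ and $\psi_e$ be the tails of the long and the short stem.

We choose integers $0\le\nu_e^0<\tau$ and $0\le\nu_e^1,\dots,\nu_e^p<Q$ with the following property.

> **(A)** For $0\le j\le p$, the tuple $(\varphi_e[j+1..p],\nu_e^0,\dots,\nu_e^j)$ determines $e$. The same holds with $\psi$ in place of $\varphi$.

We use König's theorem that a bipartite multigraph of maximum degree $\Delta$ has a proper edge coloring with $\Delta$ colors. For $j=0$, let $e$ join $\varphi_e$ on the left to $\psi_e$ on the right. By (iii) the degrees are at most $\tau$, and we let $\nu_e^0$ be the color of $e$. For $j\ge1$, let $e$ join

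$$(\varphi_e[j+1..p],\nu_e^0,\dots,\nu_e^{j-1})\quad\text{to}\quad(\psi_e[j+1..p],\nu_e^0,\dots,\nu_e^{j-1}).$$

By (A) for $j-1$, the degrees are at most $Q$. Let $\nu_e^j$ be the color of $e$.

We shall also need unused strings next to every path. Read $\nu_e^0\cdots\nu_e^p$ as a number in base $Q$, most significant digit first. Double it, and call the resulting digits $\mu_e^0,\dots,\mu_e^p$. Then $\mu_e^0<2\tau$ and, as numbers,

$$\nu_e^0\cdots\nu_e^j=\left\lfloor(\mu_e^0\cdots\mu_e^j)/2\right\rfloor .$$

So (A) also holds with $\mu$ in place of $\nu$. Moreover, fixing $\mu_e^0,\dots,\mu_e^{j-1}$ leaves at most $Q/2+1$ values for the left side. This gives:

> **(B)** For $1\le j\le p$, at most $Q/2+1$ edges share a tuple $(\varphi_e[j+1..p],\mu_e^0,\dots,\mu_e^{j-1})$. The same holds with $\psi$.

Identify the values of $\mu_e^0$ with $A$, and those of the other coordinates with $\Gamma$. Adding one common vector to all the $(\mu_e^1,\dots,\mu_e^p)$, coordinatewise modulo $Q$, preserves (A) and (B).

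For a uniformly random vector, each string $\mu_e^1\cdots\mu_e^p$ contains a marker, aligned or not, with probability at most $gk\eta\le g\varepsilon$. By exhaustive search, fix a vector for which this happens to at most $(3m/2)g\varepsilon\le\delta m$ edges. Let $D$ contain one endpoint of each such edge.

Now fix $G'$. For each of its edges put

$$y_e=\mu_e^0\,\#^{r-1}\mu_e^1\cdots\mu_e^p\in\Gamma^k.$$

The two *tracks* of $e$ are its two stems, each followed by $y_e$. Each track contains exactly one marker, at the beginning of $y_e$. Indeed, any other occurrence would be disjoint from this one, and both remaining parts of the track are free of markers.

**Step 4: the paths do not meet.** The *nodes* are the strings $x_v$ for $v\in G'$, together with all windows of the tracks. Consecutive windows of a track are *linked*. The *phase* of a window is the number of digits of $y_e$ that it covers, and each $x_v$ has phase zero.

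The phase $j$ can be read from the string:

- If $j=0$, there is no marker, and the last digit lies in $Y_0\cup\dots\cup Y_4$.
- If $0<j<r$, there is no marker, and the string ends in $A\#^{j-1}$.
- If $j\ge r$, there is exactly one marker. It is aligned and begins at digit $k-j+1$.

For $0<j<k$, digit $k-j$ is the last digit of the stem, so it tells whether the stem is long or short. A window of phase $j>0$ also displays $\mu_e^0,\dots,\mu_e^{j'}$, where $j'=\max(j-r,0)$, and the last $p-j'$ digits of the tail. By (A), it determines $e$.

Windows of phase zero are controlled by (ii) and the choice of distinct indices. Hence the only coincidences between windows are the intended ones: the tracks at $v$ begin with $x_v$, and both tracks of $e$ end with $y_e$.

The tracks of $e$ have $k+2$ and $k+1$ links. Nodes and links therefore form $G'$ with $2k+2$ new vertices on every edge.

**Step 5: extensions of nodes.** Let $s$ be a node of phase $j$. An *extension* of $s$ is a string

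$$sz\ \ (z\in Y)\ \text{ if } j<r,\qquad sz\ \ (z\in\Gamma)\ \text{ if } r\le j<k,\qquad zs\ \ (z\in\Gamma)\ \text{ if } j=k.$$

The string spanned by two consecutive windows of a track is an extension of the first.

*No node has an unaligned occurrence in an extension.* An unaligned substring $s'$ of $gk$ letters covers digits $2,\dots,k$ of the extension, and only part of its first and last digits.

If $j\ge r$, the fully covered digits contain the marker of $s$. This marker is unaligned within $s'$, so $s'$ is not a node.

If $j<r$, then $s'$ ends inside $z\in Y$. By (Y), its last $g$ letters are not in $Y$, and no marker in $s'$ reaches into $z$. Since $s$ has no marker, neither has $s'$. But every node contains a marker or ends in a digit of $Y$.

*Every node has at least seven private extensions*, meaning extensions in which its own occurrence is the only occurrence of a node. It remains to examine the other window of the extension.

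- If $j<r$, take $z\in Y_5$. The other window ends in $Y_5$, and by (Y) it has no marker. It is not a node.
- If $j=k$, take $z\in Y_5$. The other window has a marker at digit 2. As a node it would have phase $k-1$, and $z$ would be the last digit of a stem, which is impossible.
- If $r\le j<k$, the other window can only be a node of phase $j+1$. Its first $k-1$ digits are fixed by $s$. They specify a tuple as in (B), with index $j+1-r$. If $j+1<k$, they also specify the kind of stem. If $j+1=k$, the kind of stem is irrelevant. So at most $Q/2+1$ of the $Q\ge256$ choices of $z$ give a node.

**Step 6: the treebank.** For each link, include the string it spans as a sentence with no proper bracket. For each node $s$, include four private extensions with only $s$ bracketed, and $3-\deg(s)$ further private extensions with no proper bracket.

All these sentences are distinct. The gold strings are the nodes, and each has $c(s)=4$ and $d(s)=3$. Since $k\ge2$, Step 5 shows that two nodes occur overlapped exactly when they are linked. □

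**Theorem 4.** *Assume ETH. For every $T$-dense family there is $\beta>0$ such that none of $W$, $R$ and $F_1$ can be maximized over UWNTS grammars in time $2^{\beta T}N^{O(1)}$ on all treebanks with parameters in the family.*

*Proof.* Let $\lambda$ be as in Fact 2, with $\lambda<1$, and put $\delta=\lambda/3$. Given a large subcubic graph $G$ with $m$ vertices, choose parameters in the family with

$$m/(\gamma\delta)\le T\le cm/(\gamma\delta).$$

Theorem 3 applies, because $\sigma^{n-2}/n$ tends to infinity with $T$.

For each independent set $I\subseteq D$, let $G_I$ be obtained from $G$ by deleting $D$ and all neighbors of $I$. Then

$$\alpha(G)=\max_I\big(|I|+\alpha(G_I)\big).$$

Subdividing an edge with two new vertices raises the independence number by exactly one [14]. So, when $G_I$ is non-empty, the conflict graph constructed for it has independence number $\alpha(G_I)+(k+1)|E(G_I)|$. By Lemma 2, the maximum of any of the three measures gives $\alpha(G_I)$.

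An algorithm as in the statement would thus compute $\alpha(G)$ in time

$$2^{\delta m}\,2^{\beta cm/(\gamma\delta)}\,m^{O(1)}.$$

For small $\beta$ this contradicts Fact 2. □

### 5.2 The Lower Bound for UWNTS-SC Grammars

The algorithm of Theorem 2 searches over the words of length $h$. We show that these words can play the role of the vertices of an arbitrary directed graph.

**Fact 3** ([3, Theorem 8 and its proof]). *There is an absolute constant $c_1>0$ such that, for all $\sigma,h\ge2$, Construction 2 of [3] gives a strongly compatible set $Z\subseteq\Sigma^h$ with $|Z|\ge c_1\sigma^h/h$.*

Trying the numerical parameters of that construction finds $Z$ in time $\sigma^{O(h)}$. For $h=1$ we take $Z=\Sigma$. In either case $|Z|=\Omega(T_{SC})$.

**Lemma 5.** *For $u,v,u',v'\in Z$, the string $uv$ overlaps $u'v'$ if and only if $v=u'$.*

*Proof.* An overlap shorter than $h$ would make $v$ overlap $u'$. One longer than $h$ would make $u$ overlap $u'$. An overlap of length $h$ means $v=u'$. □

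Regard $uv$ as an arc from $u$ to $v$. By Lemma 5, a set of arcs is strongly compatible exactly when no vertex is both a head and a tail, that is, when the set lies in a directed cut.

**Theorem 5.** *Assume ETH. For every $T_{SC}$-dense family there is $\beta>0$ such that none of $W$, $R$ and $F_1$ can be maximized over UWNTS-SC grammars in time $2^{\beta T_{SC}}N^{O(1)}$ on all treebanks with parameters in the family.*

*Proof.* Let $G$ be subcubic with $m$ vertices. We may assume that none is isolated. Replace each edge by two opposite arcs. Add two sources, and give each vertex $v$ an arc from $\deg(v)-1$ of them.

Some largest directed cut has both sources on its tail side. Let $U$ be the set of original vertices on that side, and let $e(U)$ count the edges inside $U$. The size of the cut is

$$\sum_{v\in U}\deg(v)-2e(U)+\sum_{v\notin U}(\deg(v)-1)=2|E(G)|-m+|U|-2e(U).$$

Since $|U|-e(U)\le\alpha(G)$, the maximum is $2|E(G)|-m+\alpha(G)$.

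Choose parameters in the family with $T_{SC}=\Theta(m)$ and $|Z|\ge m+3$. Name the $m+2$ vertices by members of $Z$, and let $a$ be the first letter of an unused member. For each arc $(u,v)$, include the bracketed sentence $(uv)a$. Its length is $2h+1\le n$.

The other substring of length $2h$ in this sentence is not an arc. For $h=1$, it ends in an unused letter. For $h\ge2$, its first $h$ letters are overlapped by $u$, so they are not in $Z$.

The treebank is therefore uniform, with $c_0=1$ and $d_0=0$. By Lemmas 2 and 5, the maximum of each measure determines the size of a largest directed cut, and hence $\alpha(G)$. The reduction takes polynomial time, so the theorem follows from Fact 2. □

The two constructions also remove the unbounded alphabet from the hardness result of [13].

**Corollary 1.** *For every fixed $\sigma\ge2$, with unrestricted sentence length, maximizing any of $W$, $R$ and $F_1$ over either class is NP-hard.*

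*Proof.* For UWNTS-SC, use the preceding reduction. For UWNTS, apply Theorem 3 with $\delta=1/(m+1)$ and the least admissible $n$. Then $D$ is empty and $\sigma^n=m^{O(1)}$. □

### 5.3 The Size of Integer Programs for UWNTS-SC Grammars

For integer programming, the threshold $T_{SC}$ can be established without ETH.

**Definition 3.** A *$(\sigma,n)$-formulation* is a system of linear inequalities in real and binary variables, including a variable $x_s$ for each string of length $2,\dots,n-1$. For every weight function $w$, the maximum of $\sum_s w(s)x_s$ must equal the largest weight of a strongly compatible set of such strings.

The constraints are thus independent of the weights. The program of [13, Sect. 4.2], written for all strings, is an example. Even with its variables $x_s$ relaxed, it has $\Theta(\sigma^{n-2})$ binary variables.

**Theorem 6.** *There is a $(\sigma,n)$-formulation with $O(T_{SC})$ binary variables and $\sigma^{O(n)}$ inequalities. Conversely, when $T_{SC}$ is sufficiently large, every formulation with $b$ binary variables and $J$ inequalities satisfies*

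$$b+\log_2(J+1)=\Omega(T_{SC}).$$

*The implied constants are absolute. In particular, $J=\sigma^{O(n)}$ forces $b=\Omega(T_{SC})$ as $T_{SC}$ grows.*

*Proof.* If $a\in\{0,1\}$ and $a'\in[0,1]$, the equation $z=aa'$ is expressed by

$$z\ge0,\qquad z\le a,\qquad z\le a',\qquad z\ge a+a'-1.\tag{4}$$

Introduce variables $\ell_t,\rho_t\in[0,1]$ for all non-empty strings shorter than $n$. For $|t|\le h$, they are to be the indicators of a frame. A Boolean circuit of size $\sigma^{O(n)}$ computes these indicators from $O(T_{SC})$ bits. By (4), linear inequalities enforce the whole circuit when only its inputs are declared binary.

For each long $t$ impose

$$\ell_t+\rho_t=\sum_{uv=t}\ell_u\rho_v.\tag{5}$$

Every product has a factor indexed by a string of length at most $h$, so (4) linearizes it. Finally, impose $0\le x_t\le\ell_t+\rho_t$ for every variable $x_t$.

By Lemma 4, every strongly compatible set gives a solution. For the converse, fix a solution and its frame. Since $x\ge0$, we may assume $w\ge0$. With $t$ ranging over the long strings, (1) and (5) give

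$$\begin{aligned}\sum_t w(t)x_t&\le\sum_t\Big[(\ell_t+\rho_t)f(t)-\ell_t\sum_{v\in\mathcal R_0}f(tv)-\rho_t\sum_{u\in\mathcal L_0}f(ut)\Big]\\&=\sum_{t\in\mathcal L_0\mathcal R_0,\ |t|>h}f(t).\end{aligned}$$

The objective is therefore at most (2), which a strongly compatible set attains. This proves the first statement.

For the lower bound, let $\mathrm{xc}(P)$ be the least number of facets of a polyhedron that has the polytope $P$ as an affine image. It does not increase on passing to faces or affine images. We use two results:

- The convex hull of polytopes $P_i$ has $\mathrm{xc}$ at most $\sum_i(\mathrm{xc}(P_i)+1)$ [1].
- The correlation polytope $\mathrm{conv}\{(a_ia_j)_{i,j}:a\in\{0,1\}^m\}$ has $\mathrm{xc}$ at least $1.5^m$ [10].

Let $P$ be the convex hull of the indicator vectors of the strongly compatible sets. Fixing the binary variables of a formulation in all possible ways, and projecting to $x$, gives at most $2^b$ polytopes with convex hull $P$. Thus $\mathrm{xc}(P)\le2^b(J+1)$.

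Put $m=\lfloor|Z|/2\rfloor$, and choose distinct $z_i^0,z_i^1\in Z$ for $1\le i\le m$. By Lemma 5, the equations

$$x_{z_i^0z_i^1}+x_{z_i^1z_i^0}=1\qquad(1\le i\le m)$$

define a face of $P$. At a vertex of this face, define $a_i\in\{0,1\}$ so that $z_i^{a_i}$ is the tail of the selected arc.

For $i\ne j$, among the four arcs from $\{z_i^0,z_i^1\}$ to $\{z_j^0,z_j^1\}$, only $z_i^{a_i}z_j^{1-a_j}$ can be selected. Requiring each such group of four variables to sum to one therefore defines a smaller face. Every $a\in\{0,1\}^m$ occurs on it, and its vertices satisfy

$$x_{z_i^1z_j^0}=a_ia_j\qquad\text{for all }i,j.$$

This face projects onto the correlation polytope. Hence $2^b(J+1)\ge1.5^m$, and $m=\Omega(T_{SC})$. □

## 6 Discussion

Under ETH, exhaustive search over UWNTS constituents can be improved by a factor of order $n$ in the exponent, and no further. For UWNTS-SC, the search can be confined to strings shorter than half the sentence length, and the resulting exponent is again optimal. In both cases the exact $F_1$ has the same exponent as $W$, the measure introduced to replace it.

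The bounds concern the worst case for given $\sigma$ and $n$. A particular corpus may be much easier, and the constants in Theorem 3 are too weak to say anything about WSJ10. The structure behind Theorem 2 does apply to that corpus: once the decisions for strings of at most four tags are fixed, a dynamic program finds the best completion. We have not tested this experimentally.

The constant factors in the exponents remain open. We also leave open an unconditional counterpart of Theorem 6 for UWNTS, where the constraints depend on the sentences.

## References

1. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Applied Mathematics 89, 3–44 (1998)
2. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press (1965)
3. Blackburn, S.R.: Non-overlapping codes. IEEE Transactions on Information Theory 61(9), 4890–4894 (2015). arXiv:1303.1026
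4. Clark, A.: PAC-learning unambiguous NTS languages. In: ICGI 2006. LNAI, vol. 4201, pp. 59–71. Springer (2006)
5. Curticapean, R., Döring, S., Neuen, D., Wang, J.: Can you link up with treewidth? arXiv:2410.02606 (2024)
6. Fimmel, E., Michel, C.J., Pirot, F., Sereni, J.-S., Strüngmann, L.: Diletter and triletter comma-free codes over finite alphabets. Australasian Journal of Combinatorics 86(2), 233–270 (2023)
7. Gilbert, E.N.: Synchronization of binary messages. IRE Transactions on Information Theory 6(4), 470–477 (1960)
8. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4), 512–530 (2001)
9. Johnson, D.S., Szegedy, M.: What are the least tractable instances of max independent set? In: Proceedings of SODA, pp. 927–928 (1999)
10. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete & Computational Geometry 53(2), 397–401 (2015)
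11. Leighton, F.T.: Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes. Morgan Kaufmann (1992)
12. Luque, F.M., Infante-Lopez, G.: Upper bounds for unsupervised parsing with Unambiguous Non-Terminally Separated grammars. In: Proceedings of CLAGI, pp. 58–65 (2009)
13. Luque, F.M., Infante-Lopez, G.: Bounding the maximal parsing performance of Non-Terminally Separated grammars. In: ICGI 2010. LNAI, vol. 6339, pp. 135–147. Springer (2010)
14. Poljak, S.: A note on stable sets and colorings of graphs. Commentationes Mathematicae Universitatis Carolinae 15(2), 307–309 (1974)
15. Schleimer, S., Wilkerson, D.S., Aiken, A.: Winnowing: local algorithms for document fingerprinting. In: Proceedings of SIGMOD, pp. 76–85 (2003)
16. Schützenberger, M.P.: On a factorisation of free monoids. Proceedings of the American Mathematical Society 16, 21–24 (1965)
17. Stanovnik, L., Moškon, M., Mraz, M.: In search of maximum non-overlapping codes. Designs, Codes and Cryptography 92(5), 1299–1326 (2024)
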